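# Generic divergence of greedy expansions with prescribed coefficients and a sharp condition on the widths of the dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a real Hilbert space, greedy expansions with prescribed coefficients and exact selection converge when $\sum c_n=\infty$ and $c_n=o(1/\sqrt n)$. For $c_n\asymp1/\sqrt n$ they are known to fail for one specially constructed element. We determine how much is gained by neglecting a small set of elements or by assuming that the dictionary is compact. For $c_n=an^{-s}$, $0<s\le1/2$, we construct a compact symmetric dictionary in $\ell_2$, with exponentially decreasing Kolmogorov widths, for which all realizations diverge on an open dense set. This set can be made to contain any σ-compact set of nonzero elements given in advance. For the same coefficients we find exactly which bounds $d_m(D)\le\delta_m$ on the widths guarantee convergence. For $c_n=1/\sqrt n$ the condition is $\inf_m\delta_m^{1/m}=0$.

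**Keywords:** greedy expansion, prescribed coefficients, Hilbert space, generic divergence, Kolmogorov width

**MSC 2020:** 41A65, 41A46, 41A58

## 1 Introduction

The subject of this paper is the convergence of greedy expansions whose coefficients are chosen independently of the expanded element. They go back to V. N. Temlyakov [1,2]. We use the Hilbert space version with weakness parameter $t=1$.

**Definition 1.1.** A *dictionary* in a real Hilbert space $H$ is a set $D=-D$ of unit vectors whose linear span is dense. Let $\{c_n\}_{n=1}^\infty$ be positive numbers and let $f\in H$. Put $r_0=f$, and for $n\ge1$ choose $e_n\in D$ and define $r_n$ so that
$$(r_{n-1},e_n)=\sup_{g\in D}(r_{n-1},g),\qquad r_n=r_{n-1}-c_ne_n .$$
Each series $\sum c_ne_n$ obtained in this way is a *realization* of the greedy expansion of $f$. We say that it *converges* if $r_n\to0$ and *diverges* otherwise.

If $D$ is compact, then every $f$ has a realization. We measure compactness by the Kolmogorov widths
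$$d_m(D)=\inf_{\dim L\le m}\ \sup_{g\in D}\operatorname{dist}(g,L),$$
where $L$ runs over linear subspaces of $H$.

Suppose that $\sum c_n=\infty$. Convergence for square-summable coefficients was established in [1,2,3], and [3] contains a divergent realization with $c_n\le1/\sqrt n$. The work closest to ours is that of Ar. R. Valiullin and Al. R. Valiullin [4]. They proved convergence for $c_n=o(1/\sqrt n)$. They also constructed, for a monotone sequence $c_n\asymp1/\sqrt n$, an element whose only realization diverges. Their dictionary is not compact, and it is fitted to the remainders of this one element.

For some dictionaries the condition $c_n\to0$ is enough. This holds in finite-dimensional spaces [3,5] and for symmetrized orthonormal bases [5]. The authors of [5] leave open which other dictionaries behave in this way.

These results allow two hopes. The first is that divergence is exceptional, so that the theorem of [4] extends beyond $o(1/\sqrt n)$ for typical or for sufficiently regular elements. The second is that compactness is a substitute for finite dimension; compactness is known to improve the rates of the orthogonal greedy algorithm (see [6]). We disprove the first. For power coefficients, we find the precise decay of the widths that the second requires.

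## 2 Main results

For $0<s\le1/2$ put
$$q=\frac{1-s}{s}\ge1,\qquad \omega_s(m)=1+q+\dots+q^{m-1}.$$
Thus $\omega_{1/2}(m)=m$, and $\omega_s(m)\asymp q^m$ for $s<1/2$. In this section $H$ is separable and infinite-dimensional. We begin with the negative results.

**Theorem 2.1.** *Let $c_n=an^{-s}$, where $a>0$ and $0<s\le1/2$. Let $0<\theta<1$, and let $E\subset H\setminus\{0\}$ be a countable union of compact sets. Then there are a compact dictionary $D$ with $d_m(D)\le\theta^m$ $(m\ge1)$ and an open dense set $U\supset E$ such that, for every $f\in U$, all realizations of the greedy expansion of $f$ diverge.*

For example, $E$ may consist of all nonzero functions of positive Sobolev smoothness in $L_2[0,1]$. It may also be a set of full measure for any given Borel probability measure with no atom at $0$. One cannot have $U=H\setminus\{0\}$, because the expansion of a multiple of an element of $D$ always converges.

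For $s<1/2$, divergence on an open set is compatible with doubly exponential decay of the widths.

**Theorem 2.2.** *Let $c_n=an^{-s}$, where $a>0$ and $0<s\le1/2$. For every $M>0$ there are a compact dictionary $D$ with $d_m(D)\le e^{-M\omega_s(m)}$ $(m\ge1)$ and a nonempty open set of elements for which all realizations diverge.*

The positive result shows that this decay is the fastest possible. It does not require monotone coefficients.

**Theorem 2.3.** *Let $\sum c_n=\infty$ and $c_n=O(n^{-s})$, where $0<s\le1/2$. If some realization of a greedy expansion in a dictionary $D$ diverges, then there is $M>0$ such that $d_m(D)\ge e^{-M\omega_s(m)}$ for all $m\ge1$.*

Theorems 2.2 and 2.3 together give a criterion.

**Corollary 2.4.** *Let $c_n=an^{-s}$, where $a>0$ and $0<s\le1/2$, and let $\delta_m>0$. All realizations converge, for every element and every dictionary with $d_m(D)\le\delta_m$ $(m\ge1)$, if and only if*
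$$\inf_{m\ge1}\delta_m^{1/\omega_s(m)}=0 .$$

So no exponential bound on the widths allows $o(1/\sqrt n)$ to be replaced by $O(1/\sqrt n)$, whereas every superexponential bound does. The bound $\delta_m=\exp(-p^m)$, $p>1$, guarantees convergence for $c_n=n^{-s}$, $0<s\le 1/2$, exactly when $s>1/(1+p)$.

## 3 An auxiliary construction

Multiplying $f$ and all $c_n$ by the same positive number does not affect the selection. In Sections 3 and 4 we therefore take $c_n=n^{-s}$.

**Proposition 3.1.** *There are an absolute constant $N\in\mathbb N$ and a number $\eta=\eta(s)>0$ with the following property. For every integer $K\ge6400$ there exist a separable infinite-dimensional Hilbert space $G$, a compact dictionary $D\subset G$, an element $f_*$ with $0<\|f_*\|\le2$, and an open set $V\subset G$ such that*

1. $d_{N+j}(D)\le K^{-\omega_s(j)/2}$ *for all* $j\ge1$;
2. $tf_*\in V$ *whenever* $|t-1|\le\eta/2$;
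3. *for every $f\in V$ all realizations diverge.*

We take $G=X\oplus Y$ with $\dim X=N$. The $X$-component of the remainder counts the steps: it forces step $n$ to use a prescribed subset $D_n\subset D$. The freedom of choice within $D_n$ corrects errors in this counter and turns the $Y$-component through a small angle.

Moving a vector through an orthonormal sequence by many small turns, with little loss of norm, is a device from the theory of products of projections [7,8]. The coding in Lemma 3.2 is an elementary one-sided relative of Assouad's snowflake embedding [9].

The proof has five steps. In this section $C$ denotes absolute constants. The parameters $\eta,h\in(0,1/100]$ are fixed in the last step.

**1. Stages and codes.** Put
$$n_0=0,\qquad n_1=K,\qquad n_{j+1}=\lceil Kn_j^q\rceil\quad(j\ge1).$$
*Stage* $j\ge1$ consists of the steps $n_{j-1}<n\le n_j$. Its length is $\ell_j=n_j-n_{j-1}$, and $j(n)$ denotes the stage containing $n$. We have $n_{j+1}\ge2n_j$ and $n_j/2\le\ell_j\le\ell_{j+1}$. Since $n_j\le2Kn_{j-1}^q$ for $j\ge2$,
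$$n_{j-1}^{\,s-1}\le2Kc_n\qquad\text{if } j(n)=j\ge2. \tag{1}$$
Let $J(n)=2j-1$ if $n$ is the first step of stage $j$, and $J(n)=2j$ for the other steps of this stage.

**Lemma 3.2.** *There are an absolute constant $N_1$ and unit vectors $p_n\in\mathbb R^{N_1}$ such that, for $n\ne k$, the numbers $\Delta(n,k)=1-|(p_n,p_k)|$ satisfy*

(a) $\Delta(n,k)\ge\min\{1,\,4/\min(n,k)\}$;

(b) $\Delta(n,k)\ge|n-k|/(72\ell_j)$ *if* $j(n)=j(k)=j$;

(c) $\Delta(n,k)\ge1/(288|J(n)-J(k)|)$ *if* $J(n)\ne J(k)$.

*Proof.* Write the coordinates of $t\in[0,1)^3$ in base $4^8$, and let $t(i)$ be the triple of their $i$th digits. Take orthonormal vectors $\xi_\alpha$ indexed by the finitely many triples of digits. Define
$$\Psi(t)=\sum_{i\ge1}4^{-i}\xi_{t(i)},\qquad \Phi(t)=\Bigl(\Psi(t),\sqrt{1-\|\Psi(t)\|^2}\Bigr).$$
If the digits of $t$ and $t'$ first differ at place $i$, then $\|\Psi(t)-\Psi(t')\|\ge\frac23\,4^{-i}$ and $\|t-t'\|_\infty^{1/4}\le16^{1-i}$. The unit vectors $\Phi(t)$ have nonnegative coordinates, so
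$$1-|(\Phi(t),\Phi(t'))|=\tfrac12\|\Phi(t)-\Phi(t')\|^2\ge\tfrac1{72}\|t-t'\|_\infty^{1/4}\ge\tfrac1{72}\|t-t'\|_\infty .$$

For $n\ge400^2$ in stage $j$ put
$$p_n=\Phi\Bigl(\{J(n)\sqrt2\},\ \frac{n-n_{j-1}-1}{\ell_j},\ \frac1n\Bigr),$$
where braces denote the fractional part. Let the remaining $p_n$ be orthonormal vectors in additional coordinates. Every pair involving one of the latter has $\Delta=1$.

Now let $400^2\le n<k$. The third argument of $\Phi$ gives $\Delta\ge\frac1{72}(2n^2)^{-1/4}\ge4/n$, which proves (a). The second gives (b). The first gives (c), because $\operatorname{dist}(m\sqrt2,\mathbb Z)\ge1/(4m)$ for $m\in\mathbb N$. □

**2. The dictionary.** Let $X=X_0\oplus X_1\oplus X_2$, where each $X_i$ is a copy of $\mathbb R^{N_1}$, and put $N=3N_1$. Let $Q_i$ be the orthogonal projection onto $X_i$. The indices of $X_i$ and $Q_i$ are read modulo $3$.

Let $Y$ have an orthonormal basis $u_0,u_1,\dots$. Let $R_j$ be the projection onto $Y_j=\operatorname{span}\{u_0,\dots,u_j\}$, with $R_{-1}=0$. For $n_{j-1}\le n\le n_j$ put
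$$\gamma_n=u_{j-1}\cos\frac{\pi(n-n_{j-1})}{2\ell_j}+u_j\sin\frac{\pi(n-n_{j-1})}{2\ell_j}.$$
For $n$ in stage $j$, let $P_n$ be the projection onto $W_n=Y_j\cap\gamma_n^\perp$, and put
$$\beta_n=\frac{4h}{\ell_j},\qquad \varepsilon_n=\frac{\beta_n}{c_n},\qquad \eta_n=\eta\,2^{-n/3}.$$
Then
$$\eta_n\le\frac{2\eta}n,\qquad \beta_n\le\frac{8h}{n_j},\qquad \varepsilon_n\le8hn_j^{s-1}\le8hn^{s-1}\le8hc_n. \tag{2}$$

Define $\rho_n>0$ by
$$\rho_n^2=\sum_{i\ge0}(-1)^i\bigl(c_{n+i}^2-\eta_{n+i}^2-\beta_{n+i}^2\bigr).$$
To justify this, let $T_n=\sum_i(-1)^ic_{n+i}^2$. The sequence $c_n^2$ is convex, so
$$2T_n-c_n^2=\sum_{i\ge0}(-1)^i(c_{n+i}^2-c_{n+i+1}^2)\in[0,\,c_n^2-c_{n+1}^2]\subset[0,\,c_n^2/n].$$
The sequence $\eta_n^2+\beta_n^2$ decreases to zero and is at most $c_n^2/(4n)$. Hence the numbers $a_n=\rho_n/c_n$ satisfy $\frac12-\frac1{4n}\le a_n^2\le\frac12+\frac1{2n}$, and we obtain
$$\tfrac12\le a_n\le1,\qquad |a_n-2^{-1/2}|\le\frac1{2n},\qquad \rho_n^2+\rho_{n+1}^2+\eta_n^2+\beta_n^2=c_n^2. \tag{3}$$

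Let $x_n$ be the copy of $\rho_np_n$ in $X_n$. Define
$$D_n=\bigl\{c_n^{-1}(x_n-x_{n+1}+\eta_nv+\beta_nw):\ v\in X_{n+2},\ w\in W_n,\ \|v\|=\|w\|=1\bigr\},$$
and let $D$ be the closure of $\bigcup_n(D_n\cup-D_n)$.

By (3), $D$ consists of unit vectors. Differences of elements of $D_n$ span $X_{n+2}\oplus W_n$, and $W_{n_j}=Y_{j-1}$. Thus $D$ is a dictionary in $G=X\oplus Y$.

By (2), all elements of $D$ lie within distance $n_j^{-1/2}$ of the space $X\oplus Y_{j-1}$, which has dimension $N+j$. Hence $D$ is compact. Since $n_j\ge K^{\omega_s(j)}$, assertion 1 holds.

For $x\in X$ and $y\in Y$, the maximum of $(x+y,g)$ over $g\in D_k\cup-D_k$ equals $A_k(x)+B_k(y)$, where
$$A_k(x)=c_k^{-1}\bigl(|(x,x_k-x_{k+1})|+\eta_k\|Q_{k+2}x\|\bigr),\qquad B_k(y)=\varepsilon_k\|P_ky\|.$$
By (3), each $A_k$ is $1$-Lipschitz.

**3. The component in $X$.** For $k\ne n$ put
$$\nu(n,k)=\begin{cases}|n-k|/\ell_j,& j(n)=j(k)=j,\\ 1/|j(n)-j(k)|,& j(n)\ne j(k),\end{cases}
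\qquad
\mu(n,k)=\begin{cases}1/n,&k=n-1,\\ \nu(n,k)+1/\min(n,k),&k\ne n-1.\end{cases}$$
Note that $1/n\le\mu(n,k)\le2$.

**Lemma 3.3.** *There is $\varkappa>0$, depending only on $s$, such that*
$$A_n(x_n)-A_k(x_n)\ge\varkappa c_n\mu(n,k)\qquad(k\ne n).$$

*Proof.* We have $A_n(x_n)=\rho_na_n$. If $k=n-1$, the difference equals $\rho_n^2(n^s-(n-1)^s)\ge sc_n/(4n)$. If $k+2\equiv n\pmod3$, then $A_k(x_n)=\rho_n\eta_k/c_k\le2\eta\rho_n$, and the difference is at least $c_n/8$.

In every other case there is $k'\in\{k,k+1\}$ with $k'\equiv n\pmod 3$ and $k'\ne n$. Put $\Delta=\Delta(n,k')$. Since $c_{k'}\le c_k$, we have $A_k(x_n)\le\rho_na_{k'}(1-\Delta)$. By (3) and Lemma 3.2(a),
$$A_n(x_n)-A_k(x_n)\ge\rho_n\Bigl(\frac\Delta2-\frac{1-\Delta}{\min(n,k')}\Bigr)\ge\frac{\rho_n\Delta}4\ge\frac{c_n\Delta}8 .$$
Part (a) also gives $\Delta\ge1/\min(n,k)$. It remains to check that $\Delta\ge\nu(n,k)/1152$.

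- If $n,k,k'$ are in one stage, use (b) and $|n-k'|\ge|n-k|/2$.
- If $n,k$ are in one stage and $k'$ is in the next, use (c) and $J(k')-J(n)\in\{1,2\}$.
- Let $j(n)\ne j(k)$. Then $J(k')\ne J(n)$: otherwise $k'$ and $n$ would both be non-initial steps of one stage, and $k$ would lie in that stage too. Since $|J(k')-J(n)|\le2|j(k)-j(n)|+2\le4|j(k)-j(n)|$, part (c) gives the bound. □

**4. The component in $Y$.**

**Lemma 3.4.** *Let $y_0\in Y$ and $\|y_0-hu_0\|<h/10$. Let $y_n=y_{n-1}-\beta_nw_n$, where $w_n\in W_n$ is any unit vector with $(y_{n-1},w_n)=\|P_ny_{n-1}\|$. Then $h/2\le\|y_n\|\le5h/4$ for all $n$, and*
$$B_k(y_{n-1})-B_n(y_{n-1})\le CKh^2c_n\mu(n,k)\qquad(k\ne n). \tag{4}$$

*Proof.* We have
$$\|y_n\|^2=\|y_{n-1}\|^2-2\beta_n\|P_ny_{n-1}\|+\beta_n^2,\qquad \sum_n\beta_n^2=\sum_j\frac{16h^2}{\ell_j}\le\frac{64h^2}K\le\frac{h^2}{100}. \tag{5}$$
This gives $\|y_n\|\le5h/4$.

Fix a stage $j$ and write $\beta=4h/\ell_j$. For $0\le i\le\ell_j$ let $\Pi_i$ be the projection onto $Y_j\cap\gamma_{n_{j-1}+i}^\perp$, so that $\Pi_i=P_{n_{j-1}+i}$ for $i\ge1$. Put
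$$b_i=\|\Pi_iy_{n_{j-1}+i}\|\quad(i\ge0),\qquad b_i'=\|\Pi_iy_{n_{j-1}+i-1}\|\quad(i\ge1).$$
Since $\|\Pi_i-\Pi_{i-1}\|\le\pi/(2\ell_j)$ and $5\pi/8<2$, we have $b_i'\le b_{i-1}+\beta/2$. Also $b_i=|b_i'-\beta|$. By induction,
$$b_i\le\max\{\beta,\ b_0-i\beta/2\}. \tag{6}$$
As $b_0<2h=\ell_j\beta/2$, the case $i=\ell_j$ gives
$$\|R_{j-1}y_{n_j}\|\le\beta_{n_j}. \tag{7}$$

The coordinate along $u_j$ does not change before stage $j$. So (7) for the preceding stage gives $b_0^2\le\beta_{n_{j-1}}^2+(y_0,u_j)^2$, where $\beta_0=0$. By (6),
$$2\beta\sum_{i=1}^{\ell_j}b_i'\le3\ell_j\beta^2+2\beta\sum_{i\ge0}\Bigl(b_0-\frac{i\beta}2\Bigr)_+\le3\ell_j\beta^2+2\beta b_0+2b_0^2\le4\ell_j\beta^2+3b_0^2 .$$
Summing over the stages and using (5), we get
$$\|y_n\|^2\ge\|y_0\|^2-7\sum_k\beta_k^2-3\sum_{j\ge1}(y_0,u_j)^2\ge(0.81-0.07-0.03)h^2>h^2/4 .$$

To prove (4), let $j(n)=j$ and $y=y_{n-1}$. There are four cases.

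*Case $j(k)=j$.* Here $\|P_k-P_n\|\le\frac\pi2\nu(n,k)$ and $(\varepsilon_k-\varepsilon_n)_+\le4hn^{s-1}\nu(n,k)$. By (2),
$$B_k(y)-B_n(y)\le\bigl(\varepsilon_n\|P_k-P_n\|+(\varepsilon_k-\varepsilon_n)_+\bigr)\|y\|\le Ch^2c_n\nu(n,k).$$
Moreover $\nu(n,k)\le2\mu(n,k)$, including for $k=n-1$.

*Case $j(k)=i>j$.* By (2),
$$B_k(y)\le Ch^2n_i^{-1/2}\le Ch^22^{-(i-j)/2}c_n\le Ch^2c_n\mu(n,k).$$

*Case $j(k)=j-1$, $k\ne n-1$.* Here $\mu(n,k)\ge1$, and (1) and (2) give $B_k(y)\le CKh^2c_n$.

*Case $j(k)\le j-2$, or $k=n-1=n_{j-1}$.* Here $W_k\subset Y_{j-2}$. Consider a step $l$ of stage $j$. We have $Y_{j-2}\subset W_l$. Either $P_ly_l$ is $P_ly_{l-1}$ multiplied by a number in $[0,1]$, or $\|P_ly_l\|\le\beta_l\le\beta_{n_{j-1}}$. So the bound $\|R_{j-2}y_l\|\le\beta_{n_{j-1}}$, which holds at $l=n_{j-1}$ by (7), persists throughout stage $j$. Using (1), (2) and $k\le n_{j-1}$, we obtain
$$B_k(y)\le64h^2k^{s-1}n_{j-1}^{-s}\,n_{j-1}^{s-1}\le\frac{128Kh^2c_n}k\le256Kh^2c_n\mu(n,k).\qquad\square$$

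**5. The greedy expansion.** Put $f_*=x_1+hu_0$ and
$$V=\{x_1+z+y:\ z\in X,\ \|z\|<\eta,\ \ y\in Y,\ \|y-hu_0\|<h/10\}.$$
Since $\|x_1\|\le1$, we have $\|f_*\|\le2$, and assertion 2 holds.

Consider any realization for $f\in V$. We prove by induction that
$$r_{n-1}=x_n+z_{n-1}+y_{n-1},\qquad \|Q_{k+2}z_{n-1}\|\le2\eta_k\quad(k=n,n+1,n+2), \tag{8}$$
where $z_{n-1}\in X$ and $y_0,\dots,y_{n-1}$ begin a sequence as in Lemma 3.4. For $n=1$ this holds because $2\eta_3=\eta$.

Assume (8). Then $\|z_{n-1}\|\le4\eta_n\le C\eta c_n/n$. By Lemmas 3.3 and 3.4, for each $k\ne n$ the maximum of $(r_{n-1},g)$ over $D_n\cup-D_n$ exceeds the maximum over $D_k\cup-D_k$ by at least
$$(\varkappa-C\eta-CKh^2)\,c_n\mu(n,k).$$
Fix $\eta=\eta(s)$ with $C\eta\le\varkappa/4$, and then $h=h(s,K)$ with $CKh^2\le\varkappa/4$. The gap is now at least $\varkappa c_n/(2n)$, uniformly in $k$, so it survives passage to the closure. Thus $e_n\in D_n\cup-D_n$. Moreover $e_n\in D_n$, since
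$$(r_{n-1},x_n-x_{n+1})\ge c_n^2/4-4\eta_nc_n>0.$$

The vectors $v,w$ that define $e_n$ maximize $(Q_{n+2}z_{n-1},v)$ and $(y_{n-1},w)$. Hence $r_n=x_{n+1}+z_n+y_n$, where $y_n$ is as in Lemma 3.4 and $z_n=z_{n-1}-\eta_nv$. Only one component of $z_{n-1}$ has changed, and
$$\|Q_{n+2}z_n\|=\bigl|\,\|Q_{n+2}z_{n-1}\|-\eta_n\bigr|\le\eta_n=2\eta_{n+3}.$$
This completes the induction. Therefore $\|r_n\|\ge\|y_n\|\ge h/2$ for all $n$, and Proposition 3.1 is proved. □

## 4 Proofs of Theorems 2.1 and 2.2

We combine dictionaries so that every step acts in all summands at once. This differs from the union of dictionaries considered in [5].

**Lemma 4.1.** *Let $H=\bigoplus_iH_i$ be a finite or countable orthogonal sum with projections $\pi_i$. Let $D^i$ be a compact dictionary in $H_i$, and let $\lambda_i>0$ satisfy $\sum\lambda_i^2=1$. Then $D=\{\sum_i\lambda_ig_i:g_i\in D^i\}$ is a compact dictionary, and*
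$$d_m(D)\le\sum_i\lambda_id_{m_i}(D^i)\qquad\text{whenever}\quad\sum_im_i\le m .$$
*If $r_n$ are the remainders of a realization for $f$ in $D$, then $\lambda_i^{-1}\pi_ir_n$ are the remainders of a realization for $\lambda_i^{-1}\pi_if$ in $D^i$ with the same coefficients.*

*Proof.* The set $D$ is a continuous image of the compact space $\prod D^i$. Changing the sign of one $g_i$ shows that $\operatorname{span}D$ contains $D^i$. The width estimate follows by adding approximating subspaces. Finally, $\sum\lambda_i(r,g_i)$ is maximal exactly when each of its terms is maximal. □

**Proof of Theorem 2.1.** We may assume that $E\ne\emptyset$.

**1. The summands.** For $i\ge1$ put $\theta_i=\theta^{2^{i+1}}$. Apply Proposition 3.1 with some $K\ge\theta_i^{-2}$ to obtain $G_i$, $D^i$, $f_i$ and $V_i$. Since $\omega_s(j)\ge j$,
$$d_m(D^i)\le\theta_i^{\,m-N}\qquad(m\ge0). \tag{9}$$
Choose $\tau_i>0$ so that $V_i$ contains the $2\tau_i$-neighborhood of the segment $\{tf_i:|t-1|\le\eta/2\}$.

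The number $\eta$ does not depend on $i$. The closed slabs $\{f:|(f,\psi)-1|\le\eta/2\}$, with $\psi$ in a countable dense subset of $H$, cover $H\setminus\{0\}$. Allowing repetitions, we can therefore write $E=\bigcup_{i\ge1}E_i$, where each $E_i$ is nonempty and compact and, for some $\psi_i\in H$,
$$|(f,\psi_i)-1|\le\eta/2\qquad(f\in E_i). \tag{10}$$
Let $Z$ be the linear span of the closed convex hulls of the sets $E_i\cup-E_i$. These hulls are compact, so $Z$ is σ-compact.

**2. Placing the summands in $H$.** We construct numbers
$$0<\lambda_i\le2^{-i-1}\theta_i^{N+1} \tag{11}$$
and an orthonormal system $\zeta_*$, $\zeta_{i,l}$ $(i\ge1,\ l\ge0)$ such that
$$\max_{f\in E_i}\bigl|\lambda_i^{-1}(f,\zeta_{i,0})-\|f_i\|(f,\psi_i)\bigr|<\tau_i,\qquad
\max_{f\in E_i}\lambda_i^{-1}|(f,\zeta_{i,l})|<2^{-l}\tau_i\quad(l\ge1). \tag{12}$$

Start with a unit vector $\zeta_*\notin Z$. Choose the other vectors one at a time, with $(i,0)$ preceding every $(i,l)$, $l\ge1$. We maintain the condition $F\cap Z=\{0\}$, where $F$ is the span of the vectors already chosen.

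Inner products with an orthonormal sequence tend to zero uniformly on $E_i$. So for $l\ge1$ there is a unit vector in $F^\perp$ satisfying (12).

Let $l=0$. Suppose that a finite signed measure $\sigma$ on $E_i$ annihilates all functions $(\cdot,\psi)$ with $\psi\in F^\perp$. Then $\int f\,d\sigma(f)\in F\cap Z=\{0\}$, so $\sigma$ also annihilates $(\cdot,\psi_i)$. By the Hahn–Banach theorem in $C(E_i)$, there is $\psi\in F^\perp$ with $\max_{E_i}|(f,\psi-\psi_i)|<\tau_i/4$.

Choose $\lambda_i$ satisfying (11) and $2\lambda_i\|\psi\|<1$. Then choose a unit vector $\zeta$ orthogonal to $F$ and $\psi$ with $\max_{E_i}|(f,\zeta)|<\lambda_i\tau_i/2$. The unit vector
$$\lambda_i\|f_i\|\psi+\sqrt{1-\lambda_i^2\|f_i\|^2\|\psi\|^2}\;\zeta$$
lies in $F^\perp$ and satisfies the first inequality in (12).

In both cases the admissible vectors form a nonempty relatively open subset of the unit sphere of $F^\perp$. By Baire's theorem, the σ-compact set $Z+F$ does not cover it. We choose the new vector outside $Z+F$, which preserves the condition on $F$.

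Identify $G_i$ isometrically with $H_i=\overline{\operatorname{span}}\{\zeta_{i,l}:l\ge0\}$ so that $f_i=\|f_i\|\zeta_{i,0}$. By (12), $\|\lambda_i^{-1}\pi_if-(f,\psi_i)f_i\|<2\tau_i$ for $f\in E_i$. Together with (10), this gives
$$\lambda_i^{-1}\pi_if\in V_i\qquad(f\in E_i). \tag{13}$$

**3. The dictionary.** Let $H_0$ be the orthogonal complement of $\bigoplus_{i\ge1}H_i$. It contains $\zeta_*$. Take an orthonormal basis $\{v_l\}$ of $H_0$ and put $D^0=\{\sum_l\pm\alpha_lv_l\}$. Here $\alpha_l>0$, $\sum\alpha_l^2=1$, and the $\alpha_l$ decrease so fast that $d_m(D^0)\le\theta^{2m}/2$ for $m\ge1$.

Put $\lambda_0=(1-\sum_{i\ge1}\lambda_i^2)^{1/2}$ and define $D$ by Lemma 4.1. Given $m\ge1$, take $m_0=\lceil m/2\rceil$ and $m_i=\lfloor2^{-i-1}m\rfloor$ for $i\ge1$. By (9) and (11),
$$d_m(D)\le\tfrac12\theta^m+\sum_{i\ge1}\lambda_i\theta_i^{-N-1}\theta^m\le\theta^m .$$

**4. The set of divergence.** The set
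$$U=\bigcup_{i\ge1}\{f\in H:\ \lambda_i^{-1}\pi_if\in V_i\}$$
is open, and it contains $E$ by (13). By Lemma 4.1 and Proposition 3.1, all realizations diverge for every $f\in U$. For any $f\in H$, the elements $f-\pi_if+\lambda_if_i$ belong to $U$ and tend to $f$ as $i\to\infty$. Hence $U$ is dense. □

**Proof of Theorem 2.2.** Take $G$, $D^1$ and $V$ from Proposition 3.1 with $\ln K\ge2M\omega_s(N+2)$. Apply Lemma 4.1 to $H\cong\mathbb R\oplus G$ with
$$D^0=\{\pm1\},\qquad \lambda_1=e^{-M\omega_s(N+1)},\qquad \lambda_0=\sqrt{1-\lambda_1^2}.$$
All realizations diverge on the open set $\mathbb R\times\lambda_1V$.

We have $d_m(D)\le\lambda_1d_{m-1}(D^1)\le\lambda_1$, which is the required bound for $1\le m\le N+1$. For $m=N+1+j$, $j\ge1$, use
$$\omega_s(i+j)=\omega_s(i)+q^i\omega_s(j)\le\omega_s(i+1)\,\omega_s(j) \tag{14}$$
with $i=N+1$. It gives $d_m(D)\le K^{-\omega_s(j)/2}\le e^{-M\omega_s(m)}$. □

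## 5 Proof of Theorem 2.3

Fix a divergent realization for an element $f$, and let $c_n\le An^{-s}$. Put $\phi(r)=\sup_{g\in D}(r,g)$ and $S_n=c_1+\dots+c_n$. The proof has three parts.

**1. Bounds for the remainders.** This part repeats the argument of [4, Lemmas 4.2 and 4.3]. Write $\phi_n=\phi(r_{n-1})$ and $h_n^2=\|r_{n-1}\|^2-\phi_n^2$. Then
$$\|r_n\|^2=h_n^2+(\phi_n-c_n)^2,\qquad \phi_{n+1}\ge|(r_n,e_n)|=|\phi_n-c_n|.$$
Hence $h_{n+1}^2\le h_n^2$. If $\phi_n\ge c_n$, then $\|r_n\|\le\|r_{n-1}\|$; otherwise $\|r_n\|^2\le h_n^2+c_n^2$. By induction,
$$\|r_n\|^2\le\|r_k\|^2+\sup_{i>k}c_i^2\qquad(n\ge k).$$
Since $r_n\not\to0$, there are $R,b>0$ such that $\|r_n\|\le R$ for all $n$ and $\|r_n\|\ge b$ for all large $n$.

**2. Remainders almost orthogonal to the dictionary.**

**Lemma 5.1.** *There is $C_0\ge1$ such that for every $t\ge1$ some index $n(t)\ge(At)^{1/s}$ satisfies*
$$\phi(r_{n(t)})\le1/t,\qquad S_{n(t)}\le C_0t^q .$$

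*Proof.* Let $k_0=\lceil(At)^{1/s}\rceil$. Then $S_{k_0}=O(t^q)$, and $c_k\le1/t$ for $k>k_0$. If $k>k_0$ and $\phi(r_{k-1})>1/t$, then
$$\|r_k\|^2=\|r_{k-1}\|^2-c_k(2\phi_k-c_k)\le\|r_{k-1}\|^2-c_k/t .$$
Since $\sum c_k=\infty$, there is a first $n\ge k_0$ with $\phi(r_n)\le1/t$. It satisfies $S_n\le S_{k_0}+R^2t=O(t^q)$. □

The remainders are bounded and $\operatorname{span}D$ is dense. Hence $r_{n(t)}\to0$ weakly as $t\to\infty$. Choose $t_0\ge1$ so that
$$\|r_{n(t)}\|\ge b,\qquad |(f,r_{n(t)})|\le b^2/4\qquad(t\ge t_0).$$

**3. The widths.** We use an almost triangular matrix of inner products, in the spirit of the comparison of greedy errors with widths in [10]. Fix $\Lambda\ge2$ with $(2R^2+2)/(\Lambda-1)\le b^2/4$. Define
$$\sigma_i=C_0t_i^q,\qquad t_{i+1}=\Lambda^2\sigma_i,\qquad v_i=r_{n(t_i)}\quad(i\ge0),\qquad w_i=v_i-v_{i-1}\quad(i\ge1).$$
Both $f-v_i$ and $w_i$ are linear combinations of elements of $D$ whose coefficients have absolute sum at most $\sigma_i$. Also $\sigma_i/t_j\le\Lambda^{-2(j-i)}$ for $j>i$. Therefore
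$$|(w_i,v_j)|\le\Lambda^{-2(j-i)}\quad(j>i),\qquad |(w_i,v_j)|\le2R^2\quad(j<i),$$
$$(w_i,v_i)=\|v_i\|^2-(f,v_i)+(f-v_{i-1},v_i)\ge\tfrac34b^2-\Lambda^{-2}.$$

Let $L$ be a subspace with $\dim L\le m$. There are numbers $\alpha_1,\dots,\alpha_{m+1}$, not all zero, such that $z=\sum_j\alpha_j\Lambda^jv_j$ is orthogonal to $L$. Normalize them so that $\alpha_i=1=\max_j|\alpha_j|$ for some $i$. Then
$$\Lambda^{-i}(w_i,z)\ge\tfrac34b^2-\Lambda^{-2}-(2R^2+1)\sum_{l\ge1}\Lambda^{-l}\ge\tfrac12b^2 .$$
On the other hand, $z\perp L$ and $\|z\|\le2R\Lambda^{m+1}$, so
$$(w_i,z)\le\sigma_{m+1}\phi(z)\le2R\Lambda^{m+1}\sigma_{m+1}\sup_{g\in D}\operatorname{dist}(g,L).$$
Since $\sigma_{m+1}\le t_{m+2}$, it follows that
$$d_m(D)\ge\frac{b^2}{4R\Lambda^{m+1}t_{m+2}} .$$
Finally, $\ln t_i=q^i\ln t_0+\omega_s(i)\ln(C_0\Lambda^2)=O(\omega_s(i))$. By (14) and the inequality $m\le\omega_s(m)$, we obtain $\ln(1/d_m(D))\le M\omega_s(m)$ for some $M$ and all $m\ge1$. □

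**Remark 5.2.** Let $D\subset L_2[0,1]$ consist of the normalized functions $\pm e^{tx}$, $|t|\le1$. Taylor's formula gives $d_m(D)\le e^2/m!$. By Theorem 2.3, all greedy expansions in this dictionary converge whenever $\sum c_n=\infty$ and $c_n=O(1/\sqrt n)$. In particular they converge for $c_n=1/\sqrt n$, which is not covered by [4, Theorem 2.2].

## 6 Conclusion

The convergence theorem of [4] does not extend to $c_n=1/\sqrt n$, even if one asks only for a dense set of elements and assumes that the widths of the dictionary decrease exponentially. Any superexponential decay restores convergence for all elements. For $c_n=an^{-s}$ with $0<s<1/2$, the corresponding boundary is doubly exponential.

Our negative results concern exact power sequences; we have not treated irregular coefficients. For $s<1/2$ we obtained the optimal widths together with divergence on an open set. We do not know whether that set can also be made dense without enlarging the widths.
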